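\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\spr}{spr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Critical Friction for Heavy Tails in\\ Stochastic Gradient Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For smooth dissipative losses, both the Gibbs measure and small-step stochastic gradient Langevin dynamics have Gaussian tails. We ask whether this survives the addition of momentum. For Stochastic Gradient Hamiltonian Monte Carlo (SGHMC) the answer depends on the friction, and we find the critical value for convex and for non-convex losses. Above it, small steps give Gaussian tails. Below it, there are finite datasets on which the iterates are heavy-tailed for every step size $\lambda$ and batch size $\ell$, although the target is exactly Gaussian. For least squares with non-convex penalties, the tail exponent is asymptotic to $\Theta\ell/\lambda$, where $\Theta$ solves an entropy minimization problem. Finally, no linear momentum scheme that avoids heavy tails can improve on gradient descent by more than a factor of four in the condition number.
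\end{abstract}

\section{Introduction}
Fix a dataset $\mathbf z=(z_1,\dots,z_n)$ and a loss $f$, and write $f_j:=f(\cdot,z_j)$. The object to be minimized is the empirical risk
$$F(x):=\frac1n\sum_{j=1}^n f_j(x),\qquad x\in\mathbb R^d,$$
which need not be convex. At step $k$ its gradient is estimated from a minibatch of size $\ell$,
$$g_k(x):=\frac1\ell\sum_{i=1}^{\ell}\nabla f_{I_{k,i}}(x),$$
where the $I_{k,i}$ are independent and uniform on $\{1,\dots,n\}$. Let $(\xi_k)$ be independent standard Gaussian vectors and let $\beta>0$ be the inverse temperature.

Stochastic Gradient Langevin Dynamics (SGLD) moves from $x$ to $x-\lambda g_k(x)+\sqrt{2\lambda/\beta}\,\xi_{k+1}$. If each $f_j$ is smooth and dissipative and $\lambda$ is small, then $\|x-\lambda g_k(x)\|\le\vartheta\|x\|+C$ with $\vartheta<1$, whichever minibatch is drawn. Hence SGLD has Gaussian tails, uniformly in time.

SGHMC adds a velocity, damped by a friction $\gamma>0$. With $\sigma:=\sqrt{2\gamma/\beta}$, it reads
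\begin{equation}\label{sghmc}
X_{k+1}=X_k+\lambda V_k,\qquad
V_{k+1}=V_k-\lambda[\gamma V_k+g_k(X_k)]+\sigma\sqrt\lambda\,\xi_{k+1}.
\end{equation}
We put $Y_k:=(X_k,V_k)$ and take $Y_0$, the minibatches and the Gaussian noise to be independent. The target of \eqref{sghmc} is $\pi(dx,dv)\propto\exp(-\beta F(x)-\beta\|v\|^2/2)\,dx\,dv$.

Chau and R\'asonyi \cite{CR} bound the excess risk of \eqref{sghmc} through the Wasserstein distance of order $p\in(1,2]$. Their rate improves as $p\downarrow1$, but the constant contains the moment of order $p/(p-1)$ of $X_k$. This raises the following question.
\begin{quote}
\emph{At a fixed small step size, how many moments does SGHMC have?}
\end{quote}
One might expect all of them, because on each single $f_j$ the algorithm approximates a stable damped motion. Alternating between the $f_j$, however, can pump energy into the system, as one does on a swing. A run of minibatches that pumps for a time $t$ has probability exponentially small in $t$, and it produces an amplitude exponentially large in $t$. The result is a power law. We determine which frictions prevent this and which exponent appears otherwise.

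Section \ref{sec_main} states the results and Section \ref{sec_related} compares them with earlier work. Section \ref{sec_proof} contains the proofs, with auxiliary facts deferred to Section \ref{sec_tech}.

\emph{Notation and conventions.} The Euclidean norm and the induced operator norm are written $\|\cdot\|$, and $\|X\|_q:=(E\|X\|^q)^{1/q}$. The spectral radius of a matrix is $\spr$. Under $P_y$ the chain starts at $y$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on $k,q,\lambda,\ell$.

\section{Assumptions and main results}\label{sec_main}
We work under three standing assumptions.
\begin{assumption}\label{as_lip}
Each $f_j$ is non-negative and continuously differentiable, $\nabla f_j$ is $M$-Lipschitz, and $\|\nabla f_j(0)\|\le B$.
\end{assumption}
\begin{assumption}\label{as_dis}
There are $G\ge m>0$ and $b\ge0$ such that, for all $j$ and $x$,
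$$\langle x,\nabla f_j(x)\rangle\ge m\|x\|^2-b,\qquad \|\nabla f_j(x)\|\le G\|x\|+B.$$
\end{assumption}
\begin{assumption}\label{as_init}
$E\exp(c\|Y_0\|^2)<\infty$ for some $c>0$.
\end{assumption}
The growth bound always holds with $G=M$, so this is the setting of \cite{CR} with the minibatch estimator of their Remark 2.7. We keep $G$ separate because it is the constant that determines the critical friction.

Define the lower and upper tail exponents
$$\underline\alpha:=\liminf_{R\to\infty}\frac{-\log\sup_kP(\|Y_k\|>R)}{\log R},\qquad
\overline\alpha:=\limsup_{R\to\infty}\frac{-\log\sup_kP(\|Y_k\|>R)}{\log R}.$$
They do not change if $Y_k$ is replaced by $X_k$, since $V_k=(X_{k+1}-X_k)/\lambda$. We call the algorithm \emph{heavy-tailed} if $\overline\alpha<\infty$. By Markov's inequality, $\sup_k\|X_k\|_q=\infty$ for $q>\underline\alpha$.

We call the losses \emph{asymptotically convex} if each $\nabla f_j$ differs by $o(\|x\|)$, as $\|x\|\to\infty$, from the gradient of an $m$-strongly convex function with $M$-Lipschitz gradient. Set
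$$\gamma_{\rm dis}:=\sqrt{\frac{G^2-m^2}{m}},\qquad \gamma_{\rm cvx}:=\sqrt M-\sqrt m .$$
The first theorem shows that these are the critical frictions.

\begin{theorem}\label{thm_crit}
\begin{enumerate}
\item[(i)] Suppose that $\gamma>\gamma_{\rm dis}$, or that the losses are asymptotically convex and $\gamma>\gamma_{\rm cvx}$. Then there are $\lambda_0,c,C>0$ such that
$$\sup_kE\exp(c\|Y_k\|^2)\le C\qquad\text{for all }\lambda\le\lambda_0,\ \ell\ge1 .$$
\item[(ii)] Let $d\ge2$, and let constants be given as in one of the following cases:
\begin{enumerate}
\item[(a)] $m<G$ and $\gamma<\gamma_{\rm dis}$, with $M$ not prescribed;
\item[(b)] $m<M=G$ and $\gamma<\gamma_{\rm cvx}$;
\item[(c)] $m<M=G$ and $\gamma<(M-m)/(20\sqrt m)$.
\end{enumerate}
Then there are losses $f_1,\dots,f_n$ satisfying Assumptions \ref{as_lip} and \ref{as_dis}, with $F$ a quadratic form, and a number $\mu>0$ such that
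$$\overline\alpha\le\frac{\ell\log(2n)}{\log(1+\mu\lambda/4)}\qquad\text{for every }\lambda>0,\ \ell\ge1,\ \beta>0 .$$
In case (b), the $f_j$ are ridge regression losses with Hessians between $mI$ and $MI$.
\end{enumerate}
\end{theorem}

In particular, critical damping of the slowest direction, $\gamma=2\sqrt m$, allows heavy tails in ridge regression as soon as $M>9m$. Case (c) shows that, for large $M/m$, non-convexity raises the required friction from order $\sqrt M$ to order $M/\sqrt m$, even with the Lipschitz constant held fixed.

At any friction, the moments grow like Gaussian ones up to order $\ell/\lambda$.

\begin{theorem}\label{thm_mom}
For every $\gamma>0$ there are $\lambda_0,c,C>0$ such that, for $\lambda\le\lambda_0$ and $\ell\ge1$,
$$\sup_k\|Y_k\|_q\le C\sqrt q\qquad\text{whenever } 2\le q\le c\ell/\lambda .$$
Consequently $\underline\alpha\ge c\ell/\lambda$.
\end{theorem}

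\begin{remark}\label{re_inv}
For small $\lambda$ the chain has a unique invariant law $\pi_\lambda$. Indeed, it is Feller, its second moments are bounded, and its two-step kernel has a positive density. Our bounds also hold for $Y_0\sim\pi_\lambda$, in which case they describe the tails of $\pi_\lambda$. The upper bounds on $\overline\alpha$ are proved for an arbitrary initial law. The moment bounds are proved in the form $\limsup_k\|Y_k\|_q\le C_q$ under every $P_y$, with $C_q$ independent of $y$. Fatou's lemma then gives $\int\min(\|y\|^q,R)\,d\pi_\lambda\le C_q^q$ for all $R$.
\end{remark}

\begin{corollary}\label{cor}
For the losses of Theorem \ref{thm_crit}(ii) and small $\lambda$, both tail exponents of $\pi_\lambda$ lie between $c\ell/\lambda$ and $C\ell/\lambda$. Every R\'enyi divergence of order $a>1$ of $\pi_\lambda$ from $\pi$ is infinite.
\end{corollary}
\begin{proof}
The first claim combines the two theorems with Remark \ref{re_inv}. If $d\pi_\lambda/d\pi$ belonged to $L^a(\pi)$, H\"older's inequality would bound $\pi_\lambda(\|y\|>R)$ by a multiple of $\pi(\|y\|>R)^{1-1/a}$. This is impossible because $\pi$ is Gaussian.
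\end{proof}

We can identify the constant in front of $\ell/\lambda$ whenever
\begin{equation}\label{aq}
\nabla f_j(x)=H_jx+o(\|x\|),\qquad \|x\|\to\infty,
\end{equation}
with symmetric matrices $H_j$. Necessarily $mI\le H_j\le MI$. This covers ridge regression plus any non-convex term with a bounded Lipschitz gradient. For a probability vector $w=(w_1,\dots,w_n)$, let
$$A(w):=\begin{pmatrix}0&I\\-\sum_jw_jH_j&-\gamma I\end{pmatrix},\qquad \mathcal H(w):=\sum_jw_j\log(nw_j).$$
A \emph{control} is a measurable family of probability vectors $w(t)$, $t\in[0,T]$, for some $T>0$. Let $\Phi_w$ be the value at time $T$ of the solution of $\dot\Phi=A(w(t))\Phi$, $\Phi(0)=I$. Put
\begin{equation}\label{Theta}
J(w):=\int_0^T\mathcal H(w(t))\,dt,\qquad
\Theta:=\inf\left\{\frac{J(w)}{\log\spr\Phi_w}\ :\ w\text{ a control},\ \spr\Phi_w>1\right\},
\end{equation}
with $\inf\emptyset=\infty$. Thus $\Theta$ is the least entropy that a periodic reweighting of the data must spend per unit of logarithmic growth.

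\begin{theorem}\label{thm_index}
Assume \eqref{aq}. Then $\Theta\in(0,\infty]$ and, uniformly in $\ell\ge1$,
$$\lim_{\lambda\to0}\frac{\lambda}{\ell}\,\underline\alpha=\lim_{\lambda\to0}\frac{\lambda}{\ell}\,\overline\alpha=\Theta .$$
Moreover, $\Theta=\infty$ if $\gamma>\gamma_{\rm cvx}$. If the $H_j$ are not all equal, then $\Theta<\infty$ for all sufficiently small $\gamma$.
\end{theorem}

So heavy tails are not confined to special examples: they occur at low friction on every such dataset with two different Hessians. The limit depends neither on $\beta$ nor on the $o(\|x\|)$ terms. In Section \ref{sec_explicit} we compute it for isotropic features in the plane.

The last result shows that another integrator or another form of momentum does not help. Consider any recursion on $(\mathbb R^d)^r$ of the form
\begin{equation}\label{linear}
Y_{k+1}=\mathsf AY_k+\mathsf b\,g_k(\mathsf c^\top Y_k)+\Sigma\xi_{k+1}.
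\end{equation}
Here $\mathsf A\in\mathbb R^{r\times r}$, $\mathsf b,\mathsf c\in\mathbb R^r$ and $\Sigma\in\mathbb R^{r\times r'}$ act blockwise, and the $\xi_k$ are standard Gaussian in $(\mathbb R^d)^{r'}$. Write $\mathsf A_h:=\mathsf A+h\mathsf b\mathsf c^\top$. We impose two conditions.
\begin{itemize}
\item The number $1$ is an eigenvalue of $\mathsf A$. This holds if, without forces and noise, the scheme can rest at any position.
\item The pair $(\mathsf A_h,\Sigma)$ is controllable for $h\in[m,M]$, so the noise reaches every component.
\end{itemize}
Both hold for SGLD and SGHMC. Noisy heavy-ball and Nesterov updates, and splitting integrators with one gradient per step, also have the form \eqref{linear}. The worst-case convergence factor with exact gradients, over quadratics with spectrum in $[m,M]$, is
$$\varrho:=\max_{m\le h\le M}\spr\mathsf A_h .$$

\begin{theorem}\label{thm_nogo}
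Let $d\ge2$. If $\varrho<\dfrac{M-4m}{M+4m}$, then there are ridge regression losses with Hessians between $mI$ and $MI$ on which \eqref{linear} is heavy-tailed for every batch size.
\end{theorem}

For comparison, SGLD with step $2/(M+m)$ has $\varrho=(M-m)/(M+m)$, and it has Gaussian tails on all these losses. Accelerated schemes have $1-\varrho$ of order $\sqrt{m/M}$, so they all fall under Theorem \ref{thm_nogo} when $M/m$ is large.

\begin{remark}
We do not treat the boundary cases $\gamma=\gamma_{\rm dis}$ and $\gamma=\gamma_{\rm cvx}$, or the critical friction for $d=1$. If only $m$ and $M$ are prescribed, Theorem \ref{thm_crit} places the non-convex critical friction between $\max\{\gamma_{\rm cvx},(M-m)/(20\sqrt m)\}$ and $\sqrt{(M^2-m^2)/m}$. We do not know its exact value.
\end{remark}

\section{Related work and our contributions}\label{sec_related}
Non-asymptotic guarantees under dissipativity were obtained for SGLD in \cite{RRT} and for SGHMC in \cite{GGZ,CR}. Recent analyses of stochastic gradient kinetic samplers, such as \cite{PW,YZ}, give first-order bias bounds in low-order Wasserstein distances or for Lipschitz test functions. Such bounds do not distinguish Gaussian tails from a power law with a large exponent.

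Power laws for random linear recursions go back to Kesten \cite{Kesten}. They were brought to stochastic optimization in \cite{GSZ,HM}. For plain stochastic gradient descent on least squares they arise from large steps or unbounded features, and \cite{GSZ} studies how the exponent varies with step size and batch size. Power laws also appear in diffusion models with multiplicative noise \cite{CDMM}. The closest result on moments is \cite{DMNSSW}. For linear stochastic approximation with a stable mean matrix, it bounds moments up to order $1/\lambda$ and shows that exponential concentration can fail.

The possibility that momentum is destabilized by changing curvature is also known. Assran and Rabbat \cite{AR} show that Nesterov's method with its usual tuning can diverge on finite sums. Banman et al.\ \cite{Banman} identify parametric resonance as a cause of divergence when samples are not i.i.d.

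Several of our tools come from control theory. The quadratic form in the proof of Theorem \ref{thm_crit}(i) is an instance of the circle criterion \cite{Zames}, and the use of complex gains as destabilizing perturbations is classical \cite{HP}. The value $\sqrt M-\sqrt m$ occurs in \cite{Mon} as the threshold for contraction of the kinetic Langevin diffusion. The slit-plane argument in the proof of Theorem \ref{thm_nogo} comes from gain margin theory \cite{KT}, which was used in \cite{UPS} to prove optimality of the heavy-ball method.

To our knowledge, the following points are new.
\begin{itemize}
\item We find the exact frictions that separate Gaussian from heavy tails. The heavy tails occur with i.i.d.\ minibatches, a finite dataset, individually dissipative losses and arbitrarily small steps.
\item We determine the leading constant of the tail exponent for every dataset satisfying \eqref{aq}, with no irreducibility or density condition. The bounds of \cite{DMNSSW} concern its order, for linear recursions.
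\item Theorem \ref{thm_nogo} extends the instability found in \cite{AR} for one method to every accelerated linear scheme, with any amount of memory.
\item We determine how close to $1$ the order $p$ in \cite{CR} may be taken. Lemma 5.5 there asserts time-uniform bounds on all moments, with no relation between the order and the step size. By Theorem \ref{thm_crit}(ii), some relation is necessary. The proof in \cite{CR} omits terms linear in $g_k-\nabla F$, which are centred and harmless for second moments, but not for higher ones. Theorem \ref{thm_mom} supplies the required bound when $p-1\ge C\lambda/\ell$, which covers any fixed $p$ for small $\lambda$. By Corollary \ref{cor}, the bound can fail when $p-1\le c\lambda/\ell$.
\end{itemize}

\section{Proofs}\label{sec_proof}
For a block of $N$ steps, write $\Xi:=\max_{k\le N}\|\sigma\sqrt\lambda(\xi_1+\dots+\xi_k)\|$. As long as $N\lambda$ stays bounded, Doob's inequality and Gr\"onwall's lemma give
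\begin{equation}\label{crude}
\|\Xi\|_q\le C\sqrt q\quad(q\ge2),\qquad \max_{k\le N}\|Y_k\|\le C(1+\|Y_0\|+\Xi).
\end{equation}

\subsection{A criterion for heavy tails}
\begin{lemma}\label{lem_growth}
Let $(Y_k)$ be a time-homogeneous Markov chain on a Euclidean space, and suppose that some $Y_{k_0}$ has full support. Let $|\cdot|_*$ be a norm and $\mathcal C$ a closed cone with non-empty interior. Suppose that, for some $N\ge1$, $a>1$, $\varpi\in(0,1)$ and $R_0>0$,
$$P_y\big(Y_N\in\mathcal C,\ |Y_N|_*\ge a|y|_*\big)\ge\varpi\qquad\text{for all }y\in\mathcal C\text{ with }|y|_*\ge R_0 .$$
Then $\overline\alpha\le\log(1/\varpi)/\log a$.
\end{lemma}
\begin{proof}
The event $\{Y_{k_0}\in\mathcal C,\ |Y_{k_0}|_*\ge R_0\}$ has probability $p_0>0$. By the Markov property, $P(|Y_{k_0+jN}|_*\ge a^jR_0)\ge p_0\varpi^j$ for all $j$. Now take $j=\log R/\log a+O(1)$.
\end{proof}
For SGHMC we may take $k_0=2$, whatever the initial law. Indeed, given $Y_0$ and the minibatches, $Y_2$ is a non-degenerate Gaussian vector.

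\subsection{Proof of Theorem \ref{thm_crit}}
\subsubsection{Gaussian tails}
For $\omega>0$ put
$$h_0:=\omega^2+\gamma^2/4,\qquad A_0(x,v):=(v,-\gamma v-h_0x),\qquad |(x,v)|_\omega^2:=\omega^2\|x\|^2+\|v+\gamma x/2\|^2 .$$
In the variables $x$ and $u=v+\gamma x/2$, the map $A_0$ becomes $(x,u)\mapsto(u,-\omega^2x)-\frac\gamma2(x,u)$. Also $\|x\|\|u\|\le|y|_\omega^2/(2\omega)$ for $y=(x,v)$. Hence, in the associated scalar product,
\begin{equation}\label{energy}
\big\langle y,A_0y-(0,e)\big\rangle_\omega\le\Big(\frac{\rho}{2\omega}-\frac\gamma2\Big)|y|_\omega^2\qquad\text{whenever }\|e\|\le\rho\|x\| .
\end{equation}
We claim that $\omega$ can be chosen so that
\begin{equation}\label{disc}
\|\nabla f_j(x)-h_0x\|\le\rho\|x\|+C\quad\text{for all }j,x,\qquad\text{with some }\rho<\gamma\omega .
\end{equation}

If $\gamma>\gamma_{\rm dis}$, take $\omega^2=m+\gamma^2/4$, so that $h_0=m+\gamma^2/2$. By Assumption \ref{as_dis},
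$$\|\nabla f_j(x)-h_0x\|^2\le\big(G^2-m^2+\gamma^4/4\big)\|x\|^2+2GB\|x\|+B^2+2h_0b .$$
The leading coefficient is smaller than $\gamma^2m+\gamma^4/4=\gamma^2\omega^2$, which gives \eqref{disc}.

In the asymptotically convex case, take $\omega=\gamma/2+\sqrt m-\varepsilon$ with $0<\varepsilon<\min\{\sqrt m,\gamma-\gamma_{\rm cvx}\}$. Then
$$h_0-\gamma\omega=(\omega-\gamma/2)^2<m\le M<(\omega+\gamma/2)^2=h_0+\gamma\omega .$$
If $\tilde f$ is $m$-strongly convex with $M$-Lipschitz gradient, the map $x\mapsto\nabla\tilde f(x)-h_0x$ has Lipschitz constant at most $\max\{|m-h_0|,|M-h_0|\}<\gamma\omega$. An $o(\|x\|)$ term is absorbed by increasing $\rho$ slightly. This gives \eqref{disc} again.

Being an average, $g_k$ satisfies \eqref{disc} too. By \eqref{energy}, there are $a,\lambda_0>0$ such that, for $\lambda\le\lambda_0$,
\begin{equation}\label{contr}
\big|y+\lambda(A_0y-(0,e))\big|_\omega\le(1-a\lambda)|y|_\omega\qquad\text{whenever }\|e\|\le\rho\|x\| .
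\end{equation}
Let $O_0=0$ and $O_{k+1}=O_k+\lambda A_0O_k+(0,\sigma\sqrt\lambda\,\xi_{k+1})$. These are centred Gaussian vectors, and \eqref{contr} with $e=0$ gives $E|O_k|^2_\omega\le\sigma^2d/a$. Thus $\|O_k\|_q\le C\sqrt q$.

The difference $D_k:=Y_k-O_k$ satisfies
$$D_{k+1}=D_k+\lambda\big(A_0D_k-(0,g_k(X_k)-h_0X_k)\big).$$
By \eqref{disc}, we can write $g_k(X_k)-h_0X_k=e+e'$, where $\|e\|$ is at most $\rho$ times the norm of the position component of $D_k$, and $\|e'\|\le\rho\|O_k\|+C$. Therefore
$$|D_{k+1}|_\omega\le(1-a\lambda)|D_k|_\omega+C\lambda(1+\|O_k\|).$$
Minkowski's inequality yields $\|Y_k\|_q\le C(1-a\lambda)^k\|Y_0\|_q+C\sqrt q$ for all $q\ge2$. Under Assumption \ref{as_init} the right side is at most $C\sqrt q$. Expanding the exponential proves (i). \qed

\subsubsection{Heavy tails}
It suffices to treat $d=2$. For larger $d$, add $\frac m2(x_3^2+\dots+x_d^2)$ to each loss, which leaves the evolution of the first two coordinates unchanged. The plan is to build a dataset in which, at every point, some sample exerts a force with a large tangential component.

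\emph{The losses.} Identify $\mathbb R^2$ with $\mathbb C$ and write $x=e^{\tau+\ii\phi}$. For a real trigonometric polynomial $\chi(\tau,\phi)$, let $f_\chi(x):=\|x\|^2\chi(\tau,\phi)$ and $f_\chi(0):=0$. Then
$$\nabla f_\chi(x)=h_\chi(\tau,\phi)\,x,\qquad h_\chi:=2\chi+\chi_\tau+\ii\chi_\phi .$$
In the polar frame, the radial, tangential and mixed entries of the Hessian are
\begin{equation}\label{hess}
2\chi+3\chi_\tau+\chi_{\tau\tau},\qquad 2\chi+\chi_\tau+\chi_{\phi\phi},\qquad \chi_\phi+\chi_{\tau\phi}.
\end{equation}
They are bounded, so $\nabla f_\chi$ is globally Lipschitz. If $\re h_\chi\ge m$ and $|h_\chi|\le G$, then $f_\chi\ge0$ and Assumption \ref{as_dis} holds with $b=B=0$. In each case we choose such a $\chi$ for which some value $h$ of $h_\chi$ satisfies
\begin{equation}\label{unstable}
(\im h)^2>\gamma^2\re h .
\end{equation}

(a) The point $m+\ii\sqrt{G^2-m^2}$ satisfies \eqref{unstable}. So does a nearby point $h=h_1+\ii h_2$ with $h_1>m$ and $|h|<G$. Take $\chi=h_1/2+(h_2/K)\sin K\phi$, so that
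$$h_\chi=h_1+(2h_2/K)\sin K\phi+\ii h_2\cos K\phi .$$
For a large integer $K$ both constraints hold, and $h_\chi=h$ at $\phi=0$.

(b) Take $\chi=\frac m2+\frac{M-m}2\cos^2\phi$, that is, $f_\chi(x)=\frac m2\|x\|^2+\frac{M-m}2x_1^2$. Then $h_\chi=\frac{M+m}2+\frac{M-m}2e^{-2\ii\phi}$ runs through the circle with diameter $[m,M]$. At a point $h$ of this circle with real part $\sqrt{mM}$,
$$\frac{(\im h)^2}{\re h}=\frac{(\sqrt{mM}-m)(M-\sqrt{mM})}{\sqrt{mM}}=\gamma_{\rm cvx}^2>\gamma^2 .$$

(c) Let $\chi_1:=\frac14(2-\cos2\tau-\sin2\tau)(1+\sin2\phi)$. Then $\re h_{\chi_1}=(1-\cos2\tau)(1+\sin2\phi)\ge0$ and $h_{\chi_1}(0,0)=\ii/2$. For $\chi_1$, the entries \eqref{hess} equal
$$(1-\cos2\tau+2\sin2\tau)(1+\sin2\phi),\quad 1-\cos2\tau+(\sin2\tau-1)\sin2\phi,\quad \tfrac12(2-3\cos2\tau+\sin2\tau)\cos2\phi .$$
Their absolute values are at most $7$, $4$ and $3$, so the Hessian has norm at most $10$. Take $\chi=\frac m2+\frac{M-m}{10}\chi_1$. Then $\nabla f_\chi$ is $M$-Lipschitz, $\re h_\chi\ge m$, and $h:=h_\chi(0,0)=m+\ii(M-m)/20$ satisfies \eqref{unstable}.

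\emph{The dataset.} Let $s_\pm=-\gamma/2\pm\sqrt{\gamma^2/4-h}$ be the roots of $s^2+\gamma s+h$. Since $2(\re\sqrt\zeta)^2=|\zeta|+\re\zeta$, condition \eqref{unstable} says exactly that $\mu:=\re s_+>0$.

Take as losses the $n=n_0^2$ functions obtained by translating $\chi$ by the points of $(2\pi/n_0)\{1,\dots,n_0\}^2$. They satisfy the same bounds as $f_\chi$. Once $n_0$ exceeds the degree of $\chi$, the translates average to a constant, so $F$ is a multiple of $\|x\|^2$. By uniform continuity of $h_\chi$, we can also arrange that
\begin{equation}\label{net}
\min_j|\nabla f_j(x)-hx|\le\varepsilon|x|\quad\text{for all }x\in\mathbb C,\qquad\text{where }\varepsilon:=\mu^2/8 .
\end{equation}
The dataset does not depend on $\lambda,\ell,\beta$.

\emph{Growth.} For $y=(x,v)$ put $\eta_\pm:=v-s_\mp x$ and $|y|_*:=\max\{|\eta_+|,|\eta_-|\}$. As $|s_+-s_-|\ge2\mu$, we have $|x|\le|y|_*/\mu$. One step of \eqref{sghmc} from $y$ gives
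$$\eta_\pm'=(1+\lambda s_\pm)\eta_\pm+e,\qquad e:=-\lambda(g_0(x)-hx)+\sigma\sqrt\lambda\,\xi_1 .$$
With probability at least $n^{-\ell}/2$, the whole minibatch consists of an index that attains the minimum in \eqref{net}, and $|\xi_1|\le2$. On this event $|e|\le\lambda\mu|y|_*/4$, provided that $|y|_*\ge R_0:=16\sigma/(\mu\sqrt\lambda)$. Note that $|1+\lambda s_+|\ge1+\lambda\mu$.

If $|1+\lambda s_-|\le|1+\lambda s_+|-\lambda\mu/2$, let $\mathcal C:=\{|\eta_-|\le|\eta_+|\}$. For $y\in\mathcal C$ we get
$$|\eta_+'|\ge\big(|1+\lambda s_+|-\lambda\mu/4\big)|y|_*\ge|\eta_-'| .$$
Otherwise both multipliers have modulus at least $1+\lambda\mu/2$, and we let $\mathcal C$ be the whole space. In either case, on the event above, $Y_1\in\mathcal C$ and $|Y_1|_*\ge(1+\lambda\mu/4)|y|_*$. Lemma \ref{lem_growth} proves (ii). \qed

\subsection{Proof of Theorem \ref{thm_mom}}
Let $y(t)=(x(t),v(t))$ solve $\dot x=v$, $\dot v=-\gamma v-\nabla F(x)$ with $y(0)=y$. The function
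$$\mathcal E(x,v):=1+F(x)-\min F+\tfrac14\|v\|^2+\tfrac14\|v+\gamma x\|^2$$
is comparable to $1+\|x\|^2+\|v\|^2$. Along the flow,
$$\dot{\mathcal E}=-\tfrac\gamma2\big(\|v\|^2+\langle x,\nabla F(x)\rangle\big)\le-c\,\mathcal E+C .$$
So there is $T$ such that $\|y(t)\|\le\frac14\|y\|+C$ for $t\ge T$. Let $\lambda\le1$, put $N:=\lceil T/\lambda\rceil$, and start the algorithm at $y$.

As in \cite{CR}, we evaluate the gradient error along a path that does not depend on the minibatches. Set
$$\Delta:=\max_{k\le N}\Big\|\lambda\sum_{i<k}\big[g_i(x(i\lambda))-\nabla F(x(i\lambda))\big]\Big\| .$$
The local Euler error of the flow is at most $C\lambda^2(1+\|y\|)$, and each $g_i$ is $M$-Lipschitz. Gr\"onwall's lemma therefore gives
$$\|Y_N-y(N\lambda)\|\le C\big(\lambda(1+\|y\|)+\Xi+\Delta\big).$$
The sum in $\Delta$ has at most $N\ell$ independent centred terms, each of norm at most $C\lambda(1+\|y\|)/\ell$. The inequalities of Hoeffding and Doob give $\|\Delta\|_q\le C\sqrt{q\lambda/\ell}\,(1+\|y\|)$. Under $P_y$ we obtain
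$$\|Y_N\|_q\le\Big(\tfrac14+C\lambda+C\sqrt{q\lambda/\ell}\Big)\|y\|+C\sqrt q\le\tfrac12\|y\|+C\sqrt q,$$
if $\lambda$ and $q\lambda/\ell$ are small enough. By the Markov property, $\|Y_{jN}\|_q\le2^{-j}\|Y_0\|_q+C\sqrt q$. The steps inside a block are covered by \eqref{crude}. \qed

\subsection{Proof of Theorem \ref{thm_index}}\label{sec_index}
Fix $T>0$ and an integer $L$. Let $K:=\lceil T/(L\lambda)\rceil$ and $N:=LK$. Divide the first $N$ steps into $L$ consecutive groups of $K$ steps, and let $\widehat w^{\,l}$ be the empirical distribution of the $K\ell$ indices drawn in group $l$. These vectors are independent. By the method of types \cite[Section 11.1]{CT}, each takes at most $(K\ell+1)^n$ values, and each possible value $w$ satisfies
\begin{equation}\label{types}
(K\ell+1)^{-n}e^{-K\ell\mathcal H(w)}\le P(\widehat w^{\,l}=w)\le e^{-K\ell\mathcal H(w)} .
\end{equation}
For a control $w$ on $[0,T]$, let $\bar w^{\,l}$ be its average over $[(l-1)T/L,\,lT/L]$. We say that $w$ \emph{fits the sample} if $\max_{l,j}|\bar w^{\,l}_j-\widehat w^{\,l}_j|\le1/K$. By Lemma \ref{lem_block}, $Y_N$ is then close to $\Phi_wY_0$. Below, $o(1)$ refers to $\lambda\to0$ with $T,L$ fixed, and is uniform in $\ell$.

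\subsubsection{The lower bound on the exponent}
Lemma \ref{lem_jsr} shows that $\Theta>0$. Let $0<\theta<\Theta$. Take $T$ from that lemma, and then $L$ from Lemma \ref{lem_block} with $\varepsilon=1/8$. The piecewise constant control $\widehat w$ with values $\widehat w^{\,1},\dots,\widehat w^{\,L}$ fits the sample. Hence, for small $\lambda$,
$$\|Y_N\|\le\tfrac14e^{J(\widehat w)/\theta}\|Y_0\|+C(1+\Xi).$$
Put $q:=\theta\ell/\lambda$. Since $(\ell/\lambda)J(\widehat w)\le K\ell\sum_l\mathcal H(\widehat w^{\,l})$, the upper bound in \eqref{types} gives
$$\big\|e^{J(\widehat w)/\theta}\big\|_q\le(K\ell+1)^{nL/q}=1+o(1).$$
As $\widehat w$ is independent of $Y_0$, we get $\|Y_N\|_q\le\frac12\|Y_0\|_q+C\sqrt q$ for small $\lambda$. Iterating and using \eqref{crude}, we find $\sup_k\|Y_k\|_q<\infty$. Thus $\underline\alpha\ge\theta\ell/\lambda$.

\subsubsection{The upper bound on the exponent}
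Suppose that $\Theta<\infty$. Let $w$ be a control on some $[0,T]$, and let $1<a<\spr\Phi_w$. Take $\varepsilon$, $\mathcal C$ and $|\cdot|_*$ from Lemma \ref{lem_cone} for $\Phi_w$ and $a$. Take $L$ from Lemma \ref{lem_block} for $\varepsilon/2$.

Round each $\bar w^{\,l}$ to a possible value of $\widehat w^{\,l}$, changing each coordinate by at most $1/(K\ell)$. Jensen's inequality gives $(T/L)\sum_l\mathcal H(\bar w^{\,l})\le J(w)$. By continuity of $\mathcal H$ and the lower bound in \eqref{types},
$$P(w\text{ fits the sample})\ge\exp\big(-(\ell/\lambda)(J(w)+o(1))\big).$$
Independently of this event, $\Xi\le C$ with probability at least $1/2$. When both events occur and $\|Y_0\|$ is large, $\|Y_N-\Phi_wY_0\|\le\varepsilon\|Y_0\|$. Lemmas \ref{lem_cone} and \ref{lem_growth} now give
$$\frac\lambda\ell\,\overline\alpha\le\frac{J(w)+o(1)}{\log a}.$$
Let $\lambda\to0$, then $a\uparrow\spr\Phi_w$, and take the infimum over $w$. Since $\underline\alpha\le\overline\alpha$, both limits in the theorem equal $\Theta$.

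\subsubsection{Finiteness of $\Theta$}
If $\gamma>\gamma_{\rm cvx}$, then $\underline\alpha=\infty$ for small $\lambda$ by Theorem \ref{thm_crit}(i), so $\Theta=\infty$.

Now suppose that $D:=H_1-H_2\ne0$. Since $\Phi_w$ is continuous in $\gamma$, it is enough to find a control with $\spr\Phi_w>1$ when $\gamma=0$. Work in an orthonormal eigenbasis of $\frac1n\sum_jH_j$, with eigenvalues $\omega_a^2$, where $\omega_a>0$. Put
$$\nu:=\max\{\omega_a+\omega_b:D_{ab}\ne0\},\qquad S_{ab}:=\frac{D_{ab}}{2\sqrt{\omega_a\omega_b}} .$$
For $T\ge2n$, use the control on $[0,T]$ that adds $(2/T)\cos\nu t$ to the uniform weight of sample $1$ and subtracts it from that of sample $2$. The amplitudes $\eta_a:=e^{\ii\omega_at}(\sqrt{\omega_a}\,x_a+\ii v_a/\sqrt{\omega_a})$ satisfy
$$\dot\eta_a=-\frac{2\ii}{T}\cos(\nu t)\sum_bS_{ab}\Big(e^{\ii(\omega_a-\omega_b)t}\eta_b+e^{\ii(\omega_a+\omega_b)t}\bar\eta_b\Big).$$
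Rescale time to $[0,1]$ and let $T\to\infty$. The coefficients stay bounded and converge weakly, so the fundamental matrices converge. If $S_{ab}\ne0$, then $|\omega_a-\omega_b|<\nu$. The limiting equation is therefore $\dot\eta=-\ii S'\bar\eta$, where $S'$ keeps only the entries of $S$ with $\omega_a+\omega_b=\nu$.

The matrix $S'$ is real, symmetric and non-zero, so $S'e=se$ for some real $e\ne0$ and $s\ne0$. The vectors $(1\mp\ii)e$ are eigenvectors of the real-linear map $\eta\mapsto-\ii S'\bar\eta$, with eigenvalues $\pm s$. Finally, let $T\to\infty$ along a sequence on which $e^{\ii\omega_aT}\to1$ for all $a$. Such a sequence exists by recurrence on the torus. Along it, $\liminf\spr\Phi_w\ge e^{|s|}>1$. \qed

\subsection{Proof of Theorem \ref{thm_nogo}}
Let $\mathcal D\subset\mathbb C$ be the open disc with diameter $[m,M]$. We first show that $\spr\mathsf A_h>1$ for some $h\in\mathcal D$. Suppose not, and fix $t$ with $\varrho<t<(M-4m)/(M+4m)$.

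The polynomial $p_h(\zeta):=\det(I-\zeta\mathsf A_h)$ is affine in $h$, because $\mathsf b\mathsf c^\top$ has rank at most one. Thus
$$(M-m)p_h=(M-h)p_m+(h-m)p_M .$$
The function $\psi:=p_M/p_m$ is holomorphic on $\{|\zeta|<1/t\}$. There, for $h\ne m$, we have $p_h(\zeta)=0$ if and only if $\psi(\zeta)=(h-M)/(h-m)$. This M\"obius map sends $(m,M]$ onto $(-\infty,0]$, and $\mathcal D$ onto the open left half-plane. We conclude that:
\begin{itemize}
\item $\psi$ omits $(-\infty,0]$ on $\{|\zeta|<1/t\}$, so $\re\sqrt\psi>0$ there, and $\psi>0$ at real points;
\item $\re\psi\ge0$ on $\{|\zeta|<1\}$;
\item $\psi(0)=1$, and $\psi(1)=M/m$ because $p_0(1)=0$.
\end{itemize}
For a non-negative harmonic function $u$ on the unit disc and $0\le t_1<t_2<1$, Harnack's inequality states that
$$u(t_2)\le\frac{(1+t_2)(1-t_1)}{(1-t_2)(1+t_1)}\,u(t_1).$$
Apply it to $\re\psi$ at the points $0,t$, and to $\zeta\mapsto\re\sqrt{\psi(\zeta/t)}$ at the points $t^2,t$. This gives
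$$\psi(t)\le\frac{1+t}{1-t},\qquad \sqrt{\psi(1)}\le\frac{(1+t)^2}{1+t^2}\sqrt{\psi(t)}\le2\sqrt{\psi(t)} .$$
Hence $M/m\le4(1+t)/(1-t)$, which contradicts the choice of $t$.

Now fix $h\in\mathcal D$ with $\spr\mathsf A_h>1$. As before, we may assume $d=2$. The point $h$ lies on a circle whose diameter $[m',M']$ is contained in $[m,M]$. Use the losses of case (b) above with $m',M'$ in place of $m,M$. For large $n$ they satisfy \eqref{net} with an arbitrarily small $\varepsilon$.

Regard $\mathsf A_h$ as a real-linear map of $\mathbb C^r=(\mathbb R^2)^r$. Let $\varepsilon'$ be given by Lemma \ref{lem_cone} for this map and some $a\in(1,\spr\mathsf A_h)$. For a suitable $n$ and all large $\|y\|$,
$$P_y\big(\|Y_1-\mathsf A_hy\|\le\varepsilon'\|y\|\big)\ge n^{-\ell}/2 .$$
On the event that the first $r$ minibatches contain only the index $1$, the recursion splits along the eigenvectors of $\nabla^2f_1$ into two controllable linear systems with independent noises. So $Y_r$ has full support. Lemma \ref{lem_growth} yields $\overline\alpha\le\ell\log(2n)/\log a$. \qed

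\section{Technical lemmas}\label{sec_tech}
\begin{lemma}\label{lem_cone}
Let $\Phi$ be a real square matrix and $1<a<\spr\Phi$. There are a norm $|\cdot|_*$, a closed cone $\mathcal C$ with non-empty interior and $\varepsilon>0$ with the following property. If $y\in\mathcal C$ and $\|y'-\Phi y\|\le\varepsilon\|y\|$, then $y'\in\mathcal C$ and $|y'|_*\ge a|y|_*$.
\end{lemma}
\begin{proof}
Choose $a<a_1<a_2<\spr\Phi$ so that no eigenvalue has modulus in $[a_1,a_2]$. Decompose $y=y_++y_-$ along the invariant subspaces belonging to the larger and the smaller eigenvalues. These subspaces carry norms with $|\Phi y_+|\ge a_2|y_+|$ and $|\Phi y_-|\le a_1|y_-|$. Put $|y|_*:=\max\{|y_+|,|y_-|\}$ and $\mathcal C:=\{|y_-|\le|y_+|\}$. For small $\varepsilon$ we have $|y'-\Phi y|_*\le\frac12(a_2-a_1)|y|_*$. Then $|y'_+|\ge\frac12(a_1+a_2)|y|_*\ge|y'_-|$.
\end{proof}

The next two lemmas assume \eqref{aq} and use the notation of Section \ref{sec_index}.

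\begin{lemma}\label{lem_block}
For all $T,\varepsilon>0$ there are $L,\lambda_0,C$ such that, for $\lambda\le\lambda_0$, $\ell\ge1$ and every control $w$ on $[0,T]$ that fits the sample,
$$\|Y_N-\Phi_wY_0\|\le\varepsilon\|Y_0\|+C(1+\Xi).$$
\end{lemma}
\begin{proof}
Assume $\lambda\le1/L$, so that $N\lambda\le T+1$. Let $w^{(k)}$ be the empirical distribution of minibatch $k$, and let $\Pi$ be the time-ordered product of the matrices $I+\lambda A(w^{(k)})$, $k<N$. For any $\varepsilon'>0$ we have $\|\nabla f_j(x)-H_jx\|\le\varepsilon'\|x\|+C_{\varepsilon'}$. By Gr\"onwall's lemma,
$$\|Y_N-\Pi Y_0\|\le C_T\big(\varepsilon'\|Y_0\|+C_{\varepsilon'}+\Xi\big),$$
where $C_T$ does not depend on $L$ or $\varepsilon'$.

The map $A$ is affine and bounded. Hence the part of $\Pi$ that belongs to group $l$ equals $I+K\lambda A(\widehat w^{\,l})+O(L^{-2})$. Likewise, the fundamental matrix of $w$ over the $l$-th interval equals $I+(T/L)A(\bar w^{\,l})+O(L^{-2})$. If $w$ fits the sample, these differ by $O(L^{-2}+\lambda)$, and both have norm $1+O(1/L)$. Telescoping gives
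$$\|\Pi-\Phi_w\|\le C_T(L^{-1}+L\lambda).$$
Choose $\varepsilon'$ small, then $L$ large, then $\lambda_0$ small.
\end{proof}

\begin{lemma}\label{lem_jsr}
We have $\Theta>0$. For each $\theta\in(0,\Theta)$ there is $T$ such that $\|\Phi_w\|\le\frac18e^{J(w)/\theta}$ for all controls $w$ on $[0,T]$.
\end{lemma}
\begin{proof}
Let $\bar A$ be the value of $A$ at the uniform vector. Its eigenvalues have negative real parts, so $\langle y,\bar Ay\rangle_*\le-2a|y|_*^2$ for some scalar product and some $a>0$. By Pinsker's inequality, the corresponding operator norm of $A(w)-\bar A$ is at most $C\sqrt{\mathcal H(w)}\le a+C_1\mathcal H(w)$. For a control on $[0,T]$ it follows that
\begin{equation}\label{b1}
\spr\Phi_w\le e^{-aT+C_1J(w)},\qquad\|\Phi_w\|\le Ce^{-aT+C_1J(w)} .
\end{equation}
In particular $\Theta\ge1/C_1$.

We use the theorem of Berger and Wang \cite{BW}. If $\mathcal M$ is a bounded set of matrices and $\mathcal M^k$ is the set of its $k$-fold products, then
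$$\lim_{k\to\infty}\ \sup_{\Pi\in\mathcal M^k}\|\Pi\|^{1/k}=\limsup_{k\to\infty}\ \sup_{\Pi\in\mathcal M^k}(\spr\Pi)^{1/k}.$$
Fix $\theta'\in(\theta,\Theta)$, and let $\mathcal M$ consist of the matrices $e^{-J(w)/\theta'}\Phi_w$ for controls $w$ on $[0,1]$. Products correspond to concatenated controls, so they have spectral radius at most $1$ by \eqref{Theta}. Hence, for each $\varepsilon>0$, all integers $T$ and all controls on $[0,T]$,
\begin{equation}\label{b2}
\|\Phi_w\|\le C_\varepsilon e^{\varepsilon T+J(w)/\theta'} .
\end{equation}
Choose $t\in(0,1)$ with $tC_1+(1-t)/\theta'\le1/\theta$, and let $\varepsilon=ta/2$. The geometric mean of \eqref{b1} and \eqref{b2} with weights $t$ and $1-t$ gives $\|\Phi_w\|\le Ce^{-taT/2+J(w)/\theta}$. Now take $T$ large.
\end{proof}

\subsection{Explicit dependence of the exponent on the parameters}\label{sec_explicit}
Let $d=2$ and consider ridge regression with equally spaced unit features,
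$$f_j(x)=\frac m2\|x\|^2+\frac{M-m}2\langle a_j,x\rangle^2,\qquad a_j=\big(\cos(\pi j/n),\sin(\pi j/n)\big).$$
Adding labels would not change $\Theta$. Let $I_0(t)=\frac1{2\pi}\int_0^{2\pi}e^{t\cos\phi}d\phi$ be the modified Bessel function.

\begin{proposition}
If $0<\gamma<\gamma_{\rm cvx}$, then as $n\to\infty$ the constant $\Theta$ converges to the unique positive root $\Theta_*$ of
$$\log I_0(\kappa\,\Theta_*)=\frac{\gamma\,\Theta_*}2,\qquad \kappa:=\frac{M-m}{2\sqrt{2(M+m)-\gamma^2}} .$$
\end{proposition}
\begin{proof}
Put $h_0=(M+m)/2$, $\rho=(M-m)/2$ and $\omega^2=h_0-\gamma^2/4$, so that $\kappa=\rho/(2\omega)$. The hypothesis reads $h_0-\gamma^2/2>\sqrt{mM}$, and it implies $\gamma/2<\kappa<\omega$. The function $\Lambda:=\log I_0$ is strictly convex, with $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda'(\infty)=1$. So $\Theta_*$ exists and is unique. In complex notation, $H_jx=h_0x+\rho e^{\ii\phi_j}\bar x$ with $\phi_j=2\pi j/n$.

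\emph{Lower bound.} For a control $w$, let $u(t):=|\sum_jw_j(t)e^{\ii\phi_j}|$. By \eqref{energy},
$$\log\spr\Phi_w\le\int_0^T\big(\kappa u(t)-\gamma/2\big)\,dt .$$
Let $0<\theta<\Theta_*$. The variational formula for relative entropy gives
$$\kappa\theta\,u(t)\le\mathcal H(w(t))+\max_\psi\ \log\frac1n\sum_je^{\kappa\theta\cos(\phi_j-\psi)} .$$
As $n\to\infty$, the last term tends to $\Lambda(\kappa\theta)<\gamma\theta/2$. For large $n$ we therefore have $\theta\log\spr\Phi_w\le J(w)$ for all controls, that is, $\Theta\ge\theta$.

\emph{Upper bound.} Put $t_*:=\kappa\Theta_*$, $u:=\Lambda'(t_*)\in(0,1)$ and $\mu:=\kappa u-\gamma/2$. Then $\Theta_*\mu=t_*u-\Lambda(t_*)>0$. Let $\nu:=\sqrt{\omega^2-\kappa^2u^2}$ and $s:=\mu+\ii\nu$. The number $s^2+\gamma s+h_0=2\kappa u(\kappa u+\ii\nu)$ has modulus $\rho u$, so it equals $-\rho ue^{\ii\psi_0}$ for some $\psi_0$. With $\psi_t:=\psi_0+2\nu t$, the function $x=e^{st}$ solves
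\begin{equation}\label{rot}
\ddot x+\gamma\dot x+h_0x+\rho ue^{\ii\psi_t}\bar x=0 .
\end{equation}
Thus the fundamental matrix of \eqref{rot} at $T:=2\pi/\nu$ has the eigenvalue $e^{\mu T}$.

Take $w_j(t)$ proportional to $\exp(t_*\cos(\phi_j-\psi_t))$. As $n\to\infty$, uniformly in $t$,
$$\sum_jw_j(t)e^{\ii\phi_j}\to ue^{\ii\psi_t},\qquad \mathcal H(w(t))\to t_*u-\Lambda(t_*)=\Theta_*\mu .$$
So $\Phi_w$ converges to the fundamental matrix of \eqref{rot}, and $J(w)\to\Theta_*\mu T$. This gives $\limsup_n\Theta\le\Theta_*$.
\end{proof}

As $\gamma\uparrow\gamma_{\rm cvx}$, the ratio $2\kappa/\gamma$ tends to $1$ and $\Theta_*$ diverges. Modelling the minibatch noise as Gaussian amounts formally to replacing $\log I_0(t)$ by $t^2/4$. The root would then be $2\gamma/\kappa^2$, which stays finite at $\gamma_{\rm cvx}$, so that approximation misses the transition.

\end{document}
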